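# Technical Report: Reaching the Information-Theoretic Threshold of Sparse Channel Sensing with Compressive Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver estimates an $S$-sparse impulse response $a\in\mathbb R^N$ from $J$ samples of its convolution with a known probe, in Gaussian noise of variance $\sigma^2$. We study the regime $S\to\infty$, $S\le N^{1-\eta}$ and $J=\Theta(S\log(N/S))$. We construct a random probe of length at most $3N$, a non-contiguous sampling set and an FFT-based estimator $\hat a$. For each fixed $S$-sparse channel, whatever its delays and amplitudes, with probability tending to one,
$$\|\hat a-a\|_2^2\le\sigma^2\big(e^{(2+\epsilon)S\log(N/S)/J}-1+o(1)\big).$$
Any fixed multiple of $S\log(N/S)$ samples, however small, therefore gives stable recovery. No non-adaptive linear measurements of the same power allow a constant below 2 in the exponent. The bound comes from a channel-by-channel guarantee that attains the multiple-access capacity condition known from exhaustive search. For taps of equal magnitude at a fixed signal-to-noise ratio (SNR), the threshold is $2S\log(N/S)/\log(1+\mathrm{SNR})$ samples. If the delays are uniformly random, an i.i.d. Gaussian probe of length at most $\epsilon N$ gives the same results.

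## I. Introduction

To learn a multipath channel, a transmitter sends a probe $\phi$, and the receiver records some entries of $\widetilde y=\phi*a$. With $J$ recorded entries, the data are
$$y=\Phi a+\sigma\zeta, \tag{1}$$
where $\Phi$ consists of $J$ rows of a Toeplitz matrix and $\zeta$ is standard Gaussian. We require every row of $\Phi$ to have expected squared norm at most $N$, as it would with entries of unit variance. The SNR is $\|a\|_2^2/\sigma^2$. We assume that $a$ has at most $S$ nonzero entries, called taps, and write $\Lambda=\log(N/S)$.

Yap and Rozell [1] considered two costs in this problem, the length of the probe and the number of samples. By rewriting convolution through a repeated block diagonal matrix, they proved the Restricted Isometry Property (RIP) for $J\gtrsim S^2\Lambda$. Krahmer, Mendelson and Rauhut [2] reduced this to $S\log^2S\log^2N$. Mendelson, Rauhut and Ward [3] proved recovery from $O(S\Lambda)$ random samples when $S\lesssim\sqrt{N/\log N}$. These results aim to match an i.i.d. Gaussian matrix decoded by $\ell_1$-minimization, which needs about $2S\Lambda$ rows even without noise [4].

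Information theory permits fewer samples. If the taps have magnitudes $0<\alpha_1\le\dots\le\alpha_S$, the analogy with a multiple-access channel gives the threshold
$$J^*(a)=\max_{1\le n\le S}\frac{2n\Lambda}{\log\big(1+(\alpha_1^2+\dots+\alpha_n^2)/\sigma^2\big)}. \tag{2}$$
Thresholds of this form have been established, in various regimes, for exhaustive search with i.i.d. Gaussian matrices [5–7]. For those matrices, there is evidence that efficient algorithms cannot reach them [8, 9].

Spatial coupling removes such gaps by using a band matrix, along which decoding advances as a wave [10–12]. The closest result to ours is that of Rush, Hsieh and Venkataramanan [13]. It reaches capacity for sparse superposition codes, where the matrix has independent entries and the signal has one entry of known value in each section. Coupled Gabor sampling was studied numerically in [14]. Daniels et al. [15] related convolutions with many independent channels to coupled matrices. With hashing matrices, Price and Woodruff [16] obtained approximation factor $C$ from order $S\Lambda/\log C$ measurements, up to a factor $\log^*S$.

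This paper shows that a single convolution reaches (2) efficiently, in the regime stated in the abstract. The estimator is given $S$ and $\sigma$, but no prior and no information about the amplitudes, whose dynamic range is unrestricted. To our knowledge, such a guarantee is new even without the Toeplitz constraint. Unlike an RIP guarantee, it holds with high probability for each fixed channel, rather than for all channels at once.

The starting point is that a short probe, as in the random filters of [17], already produces a band matrix. To handle arbitrary delays, we spread them by a random dilation, a device from sparse Fourier algorithms [18].

## II. Concentration of Measure for Banded Toeplitz Matrices

Fix $\epsilon,\eta\in(0,1)$ and $B\ge1$. All limits are taken in the regime
$$N,S\to\infty,\qquad S\le N^{1-\eta},\qquad B^{-1}\le J/(S\Lambda)\le B. \tag{3}$$
In particular, $S/J\to0$ and $S\log N=O(J)$. Constants $C,c>0$ depend only on $\epsilon,\eta,B$. The symbol $o_P(1)$ denotes convergence to zero in probability, uniformly over channels and noise levels. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Set
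$$\kappa=\frac{\epsilon}{20},\quad \beta=64Be^{4B},\quad K=16\beta,\quad w=\Big\lceil1+\frac{4\beta}\kappa\Big\rceil,\quad L=\Big\lceil\frac{6K}\kappa\Big\rceil,\quad M=Lw.$$

We first describe a cyclic model. Let $p$ be the least prime with $p\ge(1+2/L)N$, and put $P=\lceil p/L\rceil$ and $v=N/P\le L$. Let $g\in\mathbb R^{\mathbb Z_p}$ have independent $\mathcal N(0,v)$ entries at $0,\dots,P-1$ and zeros elsewhere. Divide $\mathbb Z_p$ into *cells*
$$C_u=\{k:\ up/M\le k<(u+1)p/M\},$$
indexed modulo $M$. Form $\Omega\subset\mathbb Z_p$ by selecting points independently. The selection probability is $K(1-\kappa)J/p$ in the cells $-w\le u<w$ and $(1-\kappa)J/p$ elsewhere. Write $\Omega_c=\Omega\cap C_c$. The cyclic measurement matrix is $(g_{i-k})_{i\in\Omega,\,k\in\mathbb Z_p}$.

An ordinary convolution realizes this model in either of two ways.

* **Arbitrary delays.** Draw $\lambda\in\mathbb Z_p\setminus\{0\}$ and $\mu\in\mathbb Z_p$ uniformly, and let $\pi(k)=\lambda k+\mu$. Transmit $\phi_j=g_{\lambda(j-1)}$ for $1\le j\le N+p-1$. For $N\le t<N+p$ we have $\widetilde y_t=\sum_kg_{\pi(t)-\pi(k)}a_k$. Record those outputs for which $\pi(t)\in\Omega$. The probe has length at most $3N$.
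* **Random delays.** Suppose that arbitrary fixed amplitudes are placed at uniformly random distinct delays. Transmit $\phi_j=g_{j-1}$ for $1\le j\le P$, let $\pi(k)=k$, and record the outputs at the times $1\le t\le p$ that belong to $\Omega$. There is no wrap-around, since $N+P\le p$ for large $N$. The probe has length at most $\epsilon N$.

Both designs obey the power constraint. From now on, we identify $a$ with its image under $\pi$ and let $\Phi$ denote the cyclic matrix. In both designs, the positions of any two taps are uniform over the distinct pairs of a set with at least $N$ elements. This is all that we use about $\pi$.

As in [1], we exchange the roles of probe and signal:
$$\Phi x=X_x(g_0,\dots,g_{P-1})^T,\qquad (X_x)_{ij}=x_{i-j}.$$
Let $\hat x$ be the unnormalized Fourier transform of $x$, with $L^q$ norms taken under the uniform probability measure. Thus $\|\hat x\|_2=\|x\|$ and $\|X_x\|\le\|\hat x\|_\infty\le\|x\|_1$. We use two published results. The first is [2, Theorem 3.1], combined with Dudley's entropy bound.

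**Theorem II.1.** *Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$ and operator-norm radius $d$. Let $\Gamma=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is its covering number in operator norm. For a standard Gaussian vector $\xi$ and $t>0$,*
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\mathbb E\|A\xi\|^2\big|\le C(\Gamma^2+\Gamma d_F+d_Fd)+t$$
*except with probability $2\exp(-c\min\{t^2/(d^2(\Gamma+d_F)^2),\ t/d^2\})$.*

The second is the random form of Bourgain's theorem [19]; see also [20].

**Theorem II.2.** *Let $q_*>2$, and select each point of $\mathbb Z_p$ independently with probability $p^{2/q_*-1}$. The supremum of $\|\hat y\|_{q_*}$ over unit vectors $y$ supported on the selected set has expectation bounded in terms of $q_*$ alone.*

These give the two lemmas that we need.

**Lemma II.1.** *Put $q=4/\eta$. With probability at least $1-\epsilon-o(1)$, the following hold.*

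*(a) $|\Omega|\le J$, and every $|\Omega_c|$ is $1+o(1)$ times its mean.*

*(b) $|\Omega\cap(\Omega+m)|\le3J/\log N$ for all $m\ne0$.*

*(c) $\|X_x\|\le C\|\hat x\|_q$ for all $x$.*

We fix such a set $\Omega$ for the rest of the paper. Let $\widetilde\Phi=[\Phi\ \ \zeta]$. The matrices $D=\mathbb E\Phi^T\Phi$ and $\widetilde D=\mathbb E\widetilde\Phi^T\widetilde\Phi$ are diagonal, with diagonal entries in $[cJ,CJ]$.

**Lemma II.2.** *Fix $\theta\in(0,1]$ and a set $T$ with $|T|\le S$. With probability $1-o(1)$, every principal submatrix of $\widetilde\Phi^T\widetilde\Phi-\widetilde D$ indexed by $T$, the last column, and at most $\theta S$ other columns has norm at most $C\sqrt\theta J$. The constant does not depend on $\theta$.*

*Proof:* See Appendix A for both lemmas.

## III. Recovery at the Information-Theoretic Threshold

Let $a_{[\ell]}$ keep the $\ell$ largest entries of $a$ in magnitude, and put $V_\ell=\sigma^2+\|a-a_{[\ell]}\|^2$. Call $\ell\in\{0,\dots,S\}$ *admissible* if
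$$\frac J2\log\frac{V_{\ell-n}}{V_\ell}\ge(1+\epsilon)n\Lambda\qquad\text{for }n=1,\dots,\ell. \tag{4}$$
This says that every group of $n$ taps among the strongest $\ell$ can convey its $n\Lambda$ nats of delay information, when the taps outside the strongest $\ell$ count as noise.

Any minimizer $\ell$ of $\frac J2\log V_\ell+(1+\epsilon)\ell\Lambda$ is admissible. Comparing it with $S$ and with $\ell+1$ also gives
$$V_\ell\le\sigma^2e^{2(1+\epsilon)S\Lambda/J},\qquad \|a-a_{[\ell]}\|_\infty^2\le\frac{2(1+\epsilon)\Lambda V_\ell}J\le\frac{\beta\sigma^2}{16S}. \tag{5}$$

The estimator is built from a procedure that we call a *sweep*. It is designed for unit noise variance and a channel $b$ with $\|b\|^2\le\beta$. Define the firm threshold
$$h(z;\gamma)=\operatorname{sign}(z)\min\{|z|,\ (1+1/\kappa)(|z|-\gamma)_+\}.$$
It vanishes for $|z|\le\gamma$, equals $z$ for $|z|\ge(1+\kappa)\gamma$, and is $(1+1/\kappa)$-Lipschitz in each argument. Starting from $x^0=0$, let $r$ be the data minus $\Phi x^t$, and compute
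$$\hat\rho_c=\max\Big\{1,\frac{\|r_{\Omega_c}\|^2}{|\Omega_c|}\Big\},\qquad \hat s_u=v\sum_{c=u+1}^{u+w-1}\frac{|\Omega_c|}{\hat\rho_c},\qquad \hat\gamma_u=(1+\kappa)\sqrt{2\Lambda/\hat s_u},$$
$$z_k=x_k^t+\frac1{\hat s_u}\sum_{c=u+1}^{u+w-1}\frac1{\hat\rho_c}\sum_{i\in\Omega_c}g_{i-k}r_i,\qquad x_k^{t+1}=h(z_k;\hat\gamma_u)\quad(k\in C_u). \tag{6}$$
Each sample is weighted by the inverse of its local residual variance, as in [11, 12].

We compare (6) with a recursion that involves neither the probe nor the noise. Start from $\bar x^0=0$, put $e^t=b-\bar x^t$, and let
$$\rho_c^t=1+\frac v{|\Omega_c|}\sum_{i\in\Omega_c}\sum_{j=0}^{P-1}(e^t_{i-j})^2,\qquad \bar x_k^{t+1}=h(b_k;\gamma_u^t)\quad(k\in C_u). \tag{7}$$
Here $s_u^t$ and $\gamma_u^t$ are computed from $\rho^t$ just as $\hat s_u$ and $\hat\gamma_u$ are computed from $\hat\rho$. Each $\bar x_k^t$ lies between $0$ and $b_k$.

**Lemma III.1.** *Let $b$ be a fixed $S$-sparse vector with $\|b\|^2\le\beta$. Run (6) on $\Phi b+\zeta+\nu$, where $\nu$ is any random vector with $\|\nu\|=o_P(\sqrt J)$, possibly dependent on $\Phi$ and $\zeta$. For every fixed $t$, we have $\|x^t-\bar x^t\|=o_P(1)$.*

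*Proof:* See Appendix B.

**Lemma III.2.** *There is a constant $t_0$ with the following property. Let $b$ be $S$-sparse with $\|b\|^2\le\beta$, with fixed amplitudes positioned by either design. Let $\ell$ be admissible for $b$ at $\sigma=1$. With probability $1-o(1)$, the vector $\bar x^{t_0}$ agrees with $b$ on its $\ell$ largest entries.*

*Proof:* See Appendix C.

A sweep consists of $t_0$ iterations of (6). To run it at another noise level, we divide the data by that level and multiply the output by it.

To remove the bound on the SNR, we peel off the taps one scale at a time. Draw $U$ uniformly from $[1/2,1]$, and set
$$\sigma_j=2^jU\sigma,\qquad \tau_j=\sigma_j\sqrt{\beta/S}.$$
Let $H(z;\tau)$ keep the entries of $z$ of magnitude at least $\tau$. At level $j\ge1$, with current estimate $x$ and residual $r=y-\Phi x$, proceed as follows. The constant $c_0$ is specified in Appendix D.

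1. If $\|r\|\le c_0\tau_j\sqrt{SJ}$, set $z=x+D^{-1}\Phi^Tr$.
2. Otherwise, add independent Gaussian noise of variance $\sigma_j^2-\sigma^2$ to $r$, run a sweep at noise level $\sigma_j$, and let $z$ be $x$ plus its output.
3. Replace $x$ by $H(z;\tau_{j-1})$ and go to level $j-1$.

Start with $x=0$ at the smallest level $j\ge1$ at which the test in step 1 passes. At level 0, run a sweep on $r$ at noise level $\sigma$. The estimate $\hat a$ is $x$ plus its output, restricted to the image of $\pi$.

**Theorem III.1 (Recovery).** *Assume (3), and use the design for arbitrary delays. For every $\sigma>0$, every fixed $S$-sparse $a$, and every admissible $\ell$,*
$$\|\hat a-a\|\le\|a-a_{[\ell]}\|+o_P(\sigma).$$
*With probability $1-o(1)$, computing $\hat a$ takes $O\big(N\log N\cdot\log(2+\|a\|/\sigma)\big)$ arithmetic operations. The same conclusions hold for the probe of length at most $\epsilon N$ when the delays are uniformly random.*

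*Proof:* See Appendix D.

The first inequality in (5), and the choice $\ell=S$, give the following.

**Corollary III.1.** *Under the assumptions of Theorem III.1,*
$$\|\hat a-a\|^2\le\sigma^2\big(e^{2(1+\epsilon)S\Lambda/J}-1+o_P(1)\big).$$
*If $a$ has exactly $S$ taps and $J\ge(1+\epsilon)J^*(a)$, then $\|\hat a-a\|=o_P(\sigma)$.*

The converse is a standard Fano argument in the manner of [5, 6]. We include it because we need it for all matrices.

**Theorem III.2 (Converse).** *Let $S\to\infty$ with $S=o(N)$, and fix $\epsilon,\theta\in(0,1)$. Place magnitudes $0<\alpha_1\le\dots\le\alpha_S$ at uniformly random distinct delays, with independent uniform signs. Let $\Phi$ be any $J\times N$ matrix, independent of the channel and the noise, with $\mathbb E\|\Phi\|_F^2\le JN$. Suppose that for some $n\ge\theta S$,*
$$\frac J2\log\Big(1+\frac{\alpha_1^2+\dots+\alpha_n^2}{\sigma^2}\Big)\le(1-\epsilon)n\Lambda.$$
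*Then every estimator has $\|\hat a-a\|^2\ge\epsilon\theta S\alpha_1^2/8$ with probability at least $\epsilon/2-o(1)$.*

*Proof:* See Appendix E.

Thus $J^*(a)$ is the sharp threshold for error $o_P(\sigma)$ whenever the SNR is bounded, $S\alpha_1^2/\sigma^2$ is bounded below, and the maximum in (2) is approached with $n$ proportional to $S$. This includes equal magnitudes at any fixed SNR, where $J^*=2S\Lambda/\log(1+\mathrm{SNR})$.

Equal magnitudes also show that, for every design and estimator, some channel has squared error at least $c(\epsilon)\sigma^2(e^{2(1-\epsilon)S\Lambda/J}-1)$ with probability bounded away from zero. The constant 2 in Corollary III.1 is therefore optimal.

## IV. Extensions

Theorem III.1 is uniform in $\|a\|/\sigma$. It therefore covers noiseless data, to which we may add noise of any chosen size. For every fixed $c>0$, a sparse channel can be computed to any prescribed accuracy from $cS\Lambda$ noiseless samples, at a cost logarithmic in the inverse accuracy.

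Several limitations remain. The constants are large and have not been optimized, and the peak power of the probe exceeds its average power. We control Euclidean error and do not claim exact support recovery. The proof uses an irregular sampling set, so it does not settle the contiguous or equispaced cases.

## Appendix A: Proofs of Lemmas II.1 and II.2

*Proof of Lemma II.1:* The mean of $|\Omega|$ is at most $(1-\kappa/2)J$ for large $N$, so (a) follows from Chebyshev's inequality.

For (b), the pairs $\{i,i+m\}$ form a cycle, which splits into three matchings. In each matching, the number of pairs contained in $\Omega$ is a sum of independent indicators with mean at most $K^2J^2/p\le JN^{-\eta/2}$. It exceeds $J/\log N$ with probability at most $(eN^{-\eta/2}\log N)^{J/\log N}$. Since $J/\log N\to\infty$, we can take a union bound over $m$.

For (c), let $1/q_*=1/2-1/q$. Our selection probabilities are below $p^{2/q_*-1}=p^{-\eta/2}$ for large $N$. By Theorem II.2 and Markov's inequality, with probability at least $1-\epsilon$ we have $\|\hat y\|_{q_*}\le C\|y\|$ for all $y$ supported on $\Omega$. Hölder's inequality then gives $\|X_x^Ty\|\le\|\hat x\|_q\|\hat y\|_{q_*}\le C\|\hat x\|_q\|y\|$. ∎

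*Proof of Lemma II.2:* Put $m=\lceil\theta S\rceil$. Let $\mathcal D$ be the set of $m$-sparse vectors in the unit ball, and let $\mathcal B$ be the unit ball of $\mathbb R^T$. We bound their entropy integrals in the norm $\|\hat x\|_q$.

First consider the norm $\|\hat x\|_{2q}$ and a scale $u\ge1$. For $\mathcal D$ we use Maurey's method, as in [21]. Each $x\in\mathcal D$ is the mean of a random vector taking values in $\{0,\pm\sqrt m\,\delta_k\}$, where the $\delta_k$ are the coordinate vectors. By Khintchine's inequality, some average of $\lceil Cm/u^2\rceil$ such vectors is within $u/2$ of $x$. Hence $\mathcal D$ is covered by $\exp(Cm\log N/u^2)$ sets of diameter $u$. For $u>2\sqrt m$, one set suffices.

A standard Gaussian vector on $T$ has expected norm at most $C\sqrt S$ in this norm. The dual Sudakov inequality [22, Chapter 3] therefore covers $\mathcal B$ by $\exp(CS/u^2)$ sets of diameter $u$.

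Both $\mathcal D$ and $\mathcal B$ have Euclidean diameter at most 2. By interpolation between $L^2$ and $L^{2q}$, each covering piece has diameter at most $2u^\omega$ in the norm $\|\hat x\|_q$, where $\omega=(q-2)/(q-1)<1$. At scales $u\ge2$, the square roots of the entropies in that norm are consequently at most
$$C\sqrt{m\log N}\,u^{-1/\omega}\qquad\text{and}\qquad C\sqrt S\,u^{-1/\omega}.$$
Both are integrable at infinity.

At scales $u<2$, volume estimates give the covering numbers $(Cp^2/u)^m$ for $\mathcal D$ and $e^{CS}(C/u)^S$ for $\mathcal B$. For the latter, we refine the cover at scale 2 inside $\mathbb R^T$. The two entropy integrals are thus at most $C\sqrt{m\log N}$ and $C\sqrt S$.

Apply Theorem II.1 to the matrices $[\sqrt vX_x\ \ \ sI]$, where $\|x\|^2+s^2\le1$ and $x$ has at most $\theta S$ nonzero entries outside $T$. Such an $x$ lies in $\mathcal B+\mathcal D$. By Lemma II.1(c), $\Gamma\le C\sqrt{\theta J}$ for large $N$. Also $d_F\le C\sqrt J$ and $d\le C\sqrt S=o(\sqrt J)$. Taking $t=\sqrt\theta J$ proves the lemma. ∎

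## Appendix B: Proof of Lemma III.1

Let $T$ be the support of $b$. Since $1\le\rho_c^t\le1+L\beta$, every $s_u^t$ is of order $J$ and every $\gamma_u^t$ is of order $S^{-1/2}$.

Fix $t$ and omit it from $e,\rho,s,\gamma$. Put $\bar r=\Phi e+\zeta$. Let $W_u$ be the diagonal matrix with entries $1/\rho_c$ on $\Omega_c$ for $u<c<u+w$, and zeros elsewhere. Define $n_k$ by
$$\bar x_k^t+s_u^{-1}(\Phi^TW_u\bar r)_k=b_k+n_k\qquad(k\in C_u).$$

*The noise in the ideal statistic.* Put $A_1=[\sqrt vX_{\delta_k}\ \ 0]$ and $A_2=[\sqrt vX_e\ \ I]$. Then $(\Phi^TW_u\bar r)_k$ is a quadratic form in a standard Gaussian vector, with matrix $G=A_1^TW_uA_2$.

On the support of $W_u$, the rows of $A_1$ are orthogonal with squared norm $v$, and $(A_2A_1^T)_{ii'}=ve_{k+i-i'}$. The squared row norms of $A_2$ average to $\rho_c$ over $\Omega_c$. It follows that
$$\operatorname{tr}G=s_ue_k,\qquad \|G\|_F^2=s_u,\qquad |\operatorname{tr}G^2|\le v^2\sum_{i,i'\in\Omega}e_{k+i-i'}^2.$$
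Thus $n_k$ is centered, and its variance is $(\|G\|_F^2+\operatorname{tr}G^2)/s_u^2\le2/s_u$.

If $k\notin T$, then $e_k=0$, and Lemma II.1(b) gives $\operatorname{tr}G^2=o(J)$. Lemma II.1(c) gives
$$\|G\|\le C(1+\|\hat e\|_q)\le CS^{1/2-1/q}.$$
The tail bound for Gaussian quadratic forms [23, Example 2.12] states that, for $\chi>0$,
$$\mathbb P\Big\{s_u|n_k|>\sqrt{2\chi(\|G\|_F^2+\operatorname{tr}G^2)}+2\chi\|G\|\Big\}\le2e^{-\chi}.$$
Take $\chi=(1+\kappa/2)\Lambda$. The term $2\chi\|G\|/s_u$ is $o(S^{-1/2})$, so for large $N$,
$$\mathbb P\big\{|n_k|>(1+\kappa/2)\sqrt{2\Lambda/s_u}\big\}\le2e^{-(1+\kappa/2)\Lambda}\qquad(k\notin T). \tag{8}$$

Write $n=n'+n''$, where $n'$ keeps the entries outside $T$ that do not exceed the level in (8). Each fixed moment of a Gaussian quadratic form is controlled by its variance. Hölder's inequality and (8) therefore give $\mathbb E(n_k'')^2\le Ce^{-\Lambda}/J$ for $k\notin T$. Adding the entries in $T$, we obtain
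$$\mathbb E\|n''\|^2\le C(S+pe^{-\Lambda})/J=o(1). \tag{9}$$

*The induction.* Suppose that $\|x^t-\bar x^t\|=o_P(1)$ and that, with probability $1-o(1)$, $x^t$ has at most $S$ nonzero entries outside $T$. Lemma II.2 with $\theta=1$ shows that the actual residual satisfies $\|r-\bar r\|=o_P(\sqrt J)$.

The variance of $\|\bar r_{\Omega_c}\|^2$ is at most $2\|A_2\|^2\|A_2\|_F^2=O(SJ)=o(J^2)$. This is the Gram matrix estimate of [1]. Hence
$$\hat\rho_c=\rho_c+o_P(1),\qquad \hat s_u=s_u(1+o_P(1)),\qquad \hat\gamma_u=\gamma_u+o_P(S^{-1/2}).$$
If $\hat W_u$ denotes the empirical weight matrix, it follows that
$$\|\hat W_ur/\hat s_u-W_u\bar r/s_u\|=o_P(J^{-1/2}).$$

Let $\|\cdot\|_{(S)}$ be the Euclidean norm of the $S$ largest entries. Lemma II.2 gives $\|\Phi^Ty'\|_{(S)}\le C\sqrt J\|y'\|$ for all $y'$. There are boundedly many cells, so together with (9) this yields
$$z=b+n'+\Delta,\qquad \|\Delta\|_{(S)}=o_P(1).$$

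On $T$ we have $n'=0$. The Lipschitz property of $h$ gives $\|(x^{t+1}-\bar x^{t+1})_T\|=o_P(1)$.

Outside $T$, with probability $1-o(1)$, every $|n_k'|$ is below $\hat\gamma_u$ by at least $cS^{-1/2}$. All but $S$ entries of $\Delta$ have magnitude at most $\|\Delta\|_{(S)}/\sqrt S=o_P(S^{-1/2})$. Thus at most $S$ entries outside $T$ survive the threshold, and each satisfies $|x_k^{t+1}|\le(1+1/\kappa)|\Delta_k|$. This completes the induction. ∎

## Appendix C: Proof of Lemma III.2

Assume $\ell\ge1$, and call the $\ell$ largest taps *targets*. By (4) with $n=1$, every target has $b_k^2\ge2\Lambda/J\ge2/(BS)$. By (7),
$$b_k^2s_u^t\ge2(1+\kappa)^4\Lambda\quad\Longrightarrow\quad e_k^{t+1}=0\qquad(k\in C_u). \tag{10}$$
For large $N$, Lemma II.1(a) gives $v|\Omega_c|\ge(1-\kappa)^2J/w$, and $K$ times this bound in the cells $-w\le c<w$. In particular, $s_u^t\ge J/(4L\beta)$ at all times. Hence every tap with $b_k^2>16L\beta B/S$ has $e_k^t=0$ for all $t\ge1$.

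*Spreading.* Divide the remaining taps into classes. Class 0 contains those that are not targets. Classes $1,\dots,n_0$ contain the targets, grouped so that squared magnitudes within a class differ by a factor of at most $1+\kappa$. The number $n_0$ is bounded by a constant. Let class $j$ have $S_j$ taps and energy $E_j$.

A tap falls in a given cell with probability at most $(p/M+1)/N$, and these events are pairwise negatively correlated. The energy of a class in a cell therefore has variance at most the sum of $b_k^4$ over the class, which is $O(1/S)$. Since $vp/(MN)\le1/w$, with probability $1-o(1)$ every class and cell satisfy
$$v\cdot(\text{energy of class }j\text{ in }C_u)\le E_j/w+o(1). \tag{11}$$
The rest of the proof is deterministic.

*Starting the wave.* A sample in $C_c$ involves only taps in the cells $c-w,\dots,c$. By (11), $\rho_c^t\le4\beta$ for $t\ge1$. For $-w\le u<0$, all the samples used in $s_u^t$ lie in the densely sampled cells, so $s_u^t\ge2J$. By (10), all targets in these cells have zero error at every time $t\ge2$.

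*Advancing the wave.* Let $f_1,\dots,f_{n_0}\in\{0,\dots,M\}$. Say that these *fronts hold from time $t$* if, at time $t$ and all later times, class $j$ has zero error in the cells $-w\le u<f_j$, for each $j\ge1$. The fronts $f_j=0$ hold from time 2.

Suppose that given fronts hold from time $t\ge2$, and that $\mathcal U=\{j\ge1:f_j<M\}$ is nonempty. We show that one front can be advanced by one cell from time $t+1$. For integers $c$, put
$$R_c=V_\ell+\frac1{w+1}\sum_{j\in\mathcal U}E_j\,\#\{u\in[c-w,c]:u\ge f_j\}.$$
We have $1+E_0\le V_\ell$. So (11) gives $\rho_c^{t'}\le(1+1/w+o(1))R_c$ for $c\ge0$ and $t'\ge t$. Consequently,
$$s_{f_j}^{t'}\ge\underline s_j:=\frac{(1-\kappa)^3J}{w+1}\sum_{c=f_j+1}^{f_j+w-1}\frac1{R_c}\qquad(j\in\mathcal U,\ t'\ge t).$$

Write $E_{\mathcal U}$ and $S_{\mathcal U}$ for the total energy and size of the classes in $\mathcal U$. The sequence $R_c$ increases from $V_\ell$ to $V_\ell+E_{\mathcal U}$. Therefore
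$$\log\Big(1+\frac{E_{\mathcal U}}{V_\ell}\Big)\le\sum_c\frac{R_{c+1}-R_c}{R_c}=\sum_{j\in\mathcal U}\frac{E_j}{w+1}\sum_{c=f_j-1}^{f_j+w-1}\frac1{R_c}. \tag{12}$$
This is a version, with several fronts, of the telescoping sum behind successive cancellation [13, 24].

Since $1\le R_c\le2\beta$, the choice of $w$ ensures that the two extra terms in the inner sum increase it by a factor of at most $1+\kappa$. Moreover, any $S_{\mathcal U}$ targets have at least as much energy as the weakest $S_{\mathcal U}$ targets. Thus $V_\ell+E_{\mathcal U}\ge V_{\ell-S_{\mathcal U}}$. By (12) and (4),
$$\sum_{j\in\mathcal U}E_j\underline s_j\ge(1-\kappa)^4J\log\Big(1+\frac{E_{\mathcal U}}{V_\ell}\Big)\ge2(1-\kappa)^4(1+\epsilon)\Lambda\sum_{j\in\mathcal U}S_j.$$

Some $j\in\mathcal U$ therefore has $E_j\underline s_j/S_j\ge2(1-\kappa)^4(1+\epsilon)\Lambda$. Every tap of this class satisfies
$$b_k^2\underline s_j\ge2(1-\kappa)^5(1+\epsilon)\Lambda\ge2(1+\kappa)^4\Lambda.$$
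By (10), the class has zero error in cell $f_j$ from time $t+1$ onward, as claimed.

After at most $n_0M$ advances, all fronts equal $M$. Any constant $t_0\ge2+n_0M$ proves the lemma. ∎

## Appendix D: Proof of Theorem III.1

Let $T$ be the support of $a$. Call a vector $z$ *$\delta$-accurate at threshold $\tau$* if $z-a$ has norm at most $\delta\tau\sqrt S$ on the set
$$\{k:\ |z_k|\ge\tau/2\ \text{ or }\ |a_k|\ge\tau/2\}.$$
We show that the vector $z$ formed at each level $j$ is $o_P(1)$-accurate at $\tau_j$, uniformly in $j$.

*Consequences of accuracy.* Let $z$ be $\delta$-accurate at $\tau$, with $\delta\le1/4$, and put $x=H(z;\tau/2)$. Then $x$ has at most $4\delta^2S$ nonzero entries outside $T$, and
$$\|a-x\|\le2\delta\tau\sqrt S+\|a\,1_{\{|a|\le\tau\}}\|, \tag{13}$$
$$\|x-H(a;\tau/2)\|\le\tau\big(2\sqrt{\delta S}+\sqrt{m_\delta}\big), \tag{14}$$
where $m_\delta$ counts the taps with $\big||a_k|-\tau/2\big|<\sqrt\delta\tau$.

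For (13), a discarded tap with $|a_k|>\tau$ satisfies $|a_k|\le2|z_k-a_k|$. For (14), consider a tap for which $|a_k|$ and $|z_k|$ lie on opposite sides of $\tau/2$. Either it is counted by $m_\delta$ and has $|a_k|\le\tau$, or it satisfies $|a_k|\le|z_k-a_k|/\sqrt\delta$.

*Step 1 of the estimator is accurate whenever it is used.* Fix a small $\theta>0$, and work on the event of Lemma II.2 with $2\theta$. The residual is $r=\widetilde\Phi(a-x,\sigma)$. Hence there is a constant $C_1$, independent of $\theta$, such that
$$C_1^{-1}(\|a-x\|+\sigma)\le\|r\|/\sqrt J\le C_1(\|a-x\|+\sigma), \tag{15}$$
$$\|(x+D^{-1}\Phi^Tr-a)_{T\cup F}\|\le C_1\sqrt\theta\,\|r\|/\sqrt J. \tag{16}$$
These hold for all $x$ with at most $\theta S$ nonzero entries outside $T$, and all $F$ with $|F|\le\theta S$. Choose $c_0=1/(4C_1)$.

If the test passes at level $j$, the right side of (16) is at most $\tau_j\sqrt{\theta S}/4$. Fewer than $\lfloor\theta S\rfloor$ entries of $z$ outside $T$ can then reach $\tau_j/2$. It follows that $z$ is $(\sqrt\theta/4)$-accurate, and the next estimate again has at most $\theta S$ nonzero entries outside $T$. This argument is deterministic on one event, so it covers any number of consecutive levels without accumulation of error.

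*Step 2 is used at boundedly many levels.* Put $\bar\tau_j=\tau_j/U$, which is not random. Suppose that the preceding level was $\delta$-accurate, with $\delta$ sufficiently small, and that the test fails at level $j$. By (13) and (15),
$$\|a\,1_{\{|a|\le2\bar\tau_j\}}\|^2+\sigma^2\ge c\,S\bar\tau_j^2. \tag{17}$$
Call level $j$ *busy* if $j=0$ or (17) holds. Summing a geometric series for each tap gives
$$\sum_{j\ge0}\frac{\|a\,1_{\{|a|\le2\bar\tau_j\}}\|^2+\sigma^2}{S\bar\tau_j^2}\le6.$$
The busy levels therefore form a set of bounded size, determined by the amplitudes and $\sigma$.

*Busy levels.* We use downward induction over this bounded set. The starting level uses step 1, so consider a busy level $j$ below it. Suppose that all earlier levels were $\delta$-accurate with probability $1-o(1)$, for some deterministic $\delta\to0$.

Averaging over $U$, the expected number of taps within $2\sqrt\delta\tau_j$ of $\tau_j$ in magnitude is $O(\sqrt\delta S)$. By (14), the estimate entering level $j$ satisfies
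$$\|x-H(a;\tau_j)\|=o_P(\sigma_j).$$
Put $b=a-H(a;\tau_j)$. Given $U$, its amplitudes are fixed, and $\|b\|^2\le S\tau_j^2=\beta\sigma_j^2$. By Lemma II.2, we have $r=\Phi b+\sigma\zeta+\nu$ with $\|\nu\|=o_P(\sigma_j\sqrt J)$. Lemmas III.1 and III.2 therefore apply to the sweep at this level, after rescaling.

For $j\ge1$, use the minimizer in (5) for $b$ at noise level $\sigma_j$. Its targets include every entry of $b$ larger than $\tau_j/4$ in magnitude. Hence step 2 gives
$$z=a-e+d,\qquad\|d\|=o_P(\sigma_j),$$
where $e_k$ lies between $0$ and $a_k$ and vanishes unless $|a_k|\le\tau_j/4$. If $e_k\ne0$ and $|z_k|\ge\tau_j/2$, then $|d_k|\ge\tau_j/4\ge|e_k|$. Thus $|z_k-a_k|\le2|d_k|$ on the set that defines accuracy, and $z$ is $o_P(1)$-accurate.

If step 1 is used instead, (16) applies. The levels before the next busy one all use step 1, and are $(\sqrt\theta/4)$-accurate with probability $1-o(1)$. Since $\theta$ is arbitrary, the induction is complete.

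*The last level.* At level 0, we have $\|b\|^2\le\beta\sigma^2$, where $b$ is $a$ with its $m$ largest taps removed, for some $m$. If $\ell$ is admissible for $a$, then $(\ell-m)_+$ is admissible for $b$. Lemmas III.1 and III.2, at noise level $\sigma$, give
$$\|\hat a-a\|\le\|a-a_{[\ell]}\|+o_P(\sigma).$$

By (15), the starting level is $O(\log(2+\|a\|/\sigma))$. Each level uses a bounded number of convolutions of length $p$, which gives the stated cost. ∎

## Appendix E: Proof of Theorem III.2

Reveal $\Phi$ and the $S-n$ strongest taps. The support $T'$ of the other taps is a uniform $n$-subset of $N'=N-S+n$ positions. Its entropy is at least $n\log(N'/n)\ge n\Lambda$.

Because the signs are independent, the unrevealed taps have average received power at most $(N/N')\sum_{i\le n}\alpha_i^2$ per sample. The Gaussian capacity bound and Jensen's inequality show that the conditional mutual information between $T'$ and $y$ is at most $(1-\epsilon+o(1))n\Lambda$.

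Suppose that $\|\hat a-a\|^2<\epsilon\theta S\alpha_1^2/8$. Thresholding $\hat a$ at $\alpha_1/2$ then identifies $T'$ with at most $\epsilon n/2$ errors. This confines $T'$ to a list whose size has logarithm at most
$$\frac{\epsilon n}2\log\frac{2eN}{\epsilon n}=\Big(\frac\epsilon2+o(1)\Big)n\Lambda.$$
By Fano's inequality for lists, this event has probability at most
$$\frac{1-\epsilon}{1-\epsilon/2}+o(1)\le1-\frac\epsilon2+o(1).\qquad∎$$
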